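\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pn}[1]{\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{On the Independence Required by the Monte Carlo Method for Incremental PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
This note continues [P. Lofgren. On the Complexity of the Monte Carlo Method for Incremental PageRank. IPL 2014]. Fix the teleport probability, and store $R$ random walks at each of $n$ nodes while $m$ edges arrive. Bahmani, Chowdhury, and Goel showed that a uniformly random edge order causes $O(Rn\ln m)$ walk updates in expectation, and Lofgren showed that an adversarial order can cause polynomially more. We ask how random the order has to be. If the arrival times are uniform and $k$-wise independent, then $k=\Theta(\sqrt{\ln m})$ is necessary and sufficient to guarantee the $O(Rn\ln m)$ bound on all graphs. For $2\le k\le\beta\sqrt{\ln m}$, where $\beta>0$ is a constant, the worst-case expected number of updates is $Rn\,m^{\Theta(1/k)}$, and a tree attains the lower bound. In the same range we construct sparse graphs on which any explicitly stored constant-factor approximation to PageRank needs $n\,m^{\Omega(1/k)}$ entry changes in expectation.

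\section{Introduction}
Bahmani, Chowdhury, and Goel \cite{bcg} maintain PageRank in a growing directed graph by storing $R$ random walks from each node. Let $\epsilon\in(0,1)$ be the teleport probability and write $c=1-\epsilon$. A walk takes at least $i$ steps with probability $c^i$. Each step follows a uniformly random outgoing edge, except that from a node of outdegree 0 the walk \emph{restarts}, meaning that it steps to its starting node. The PageRank vector $\pi$ is the distribution of the endpoint of a walk whose starting node is uniform. The graph begins with $n$ nodes and no edges. When an edge $(u,v)$ arrives, each departure from $u$ in a stored walk is selected independently with probability one over the new outdegree of $u$. A walk with a selected departure is \emph{updated}: at the first such departure it is sent to $v$, and the rest is drawn afresh with the length unchanged.

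For any fixed order, this rule keeps each stored walk distributed as a fresh walk in the current graph. A walk is updated exactly when its new version uses the new edge. So the expected number of updates to one walk from $s$ is
\begin{equation}\label{eq:cost}
\sum_{\text{edges } f}\Pr[\text{a walk from $s$, drawn just after $f$ arrives, uses $f$}].
\end{equation}
Throughout, $\epsilon$ is fixed, implied constants may depend on it, and the order is independent of the algorithm's coins.

For a uniformly random order of $m$ edges, the expected total number of updates is $O(Rn\ln m)$ \cite{bcg}. Lofgren \cite{lofgren} showed that a tree arriving in depth-first order can force $Rn\,m^{\Omega(1)}$ updates. Jayaram, \L\k{a}cki, Mitrovi\'c, Onak, and Sankowski \cite{jlmos} strengthened this: for every $\delta>0$, an adversary with $O(n)$ insertions can force $\Omega(n^{2-\delta})$ work from any algorithm that explicitly maintains a factor-2 approximation to $\pi$. These orders are visibly far from random, which raises a question. Can an order be bad even though every small set of edges arrives perfectly at random?

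We give each edge $f$ an arrival time $\tau_f$, and call the times \emph{$k$-wise independent} if any $k$ or fewer of them are independent and uniform on $[0,1]$. We take $k\ge2$, so ties have probability zero. We show that a bad order exists for every constant $k$, and indeed for $k$ up to a small multiple of $\sqrt{\ln m}$ (Theorem~\ref{thm:lower}). No other way of storing the estimates explicitly avoids this (Theorem~\ref{thm:explicit}). Once $k$ is a large multiple of $\sqrt{\ln m}$, the bound of \cite{bcg} holds on every graph (Theorem~\ref{thm:upper}). Thus a constant-factor increase in $k$ takes the worst-case cost per walk from $e^{\Theta(\sqrt{\ln m})}$ down to $O(\ln m)$. This happens although the longest stored walks have $\Omega(\ln n)$ steps, far more than $k$.

The same question has been studied for other incremental algorithms. Mulmuley \cite{mulmuley} showed that constant independence suffices for geometric constructions such as Delaunay triangulation. Knudsen and Thorup \cite{kt} showed that an order which supports every backwards analysis needs linear entropy, using a cost function tailored to the distribution of the order. Benjamini, Gurel-Gurevich, and Peled \cite{bgp} showed that $k$-wise independent percolation on a tree can behave very differently from independent percolation. We know of no earlier analysis of incremental PageRank with $k$-wise independent arrivals.

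Our bounds count updates, as in \cite{lofgren}, and leave out the overhead of the data structures that locate the walks. They are bounds on expectations, and we make no attempt to optimize their constants. The lower bounds show that bad $k$-wise independent distributions exist; they do not concern any particular hash family.

\section{Result and Theory}
We begin with the lower bound for the Monte Carlo method.

\begin{thm}\label{thm:lower}
For each $\epsilon\in(0,1)$ there is a $\beta>0$ with the following property. For all large $m$ and all $2\le k\le\beta\sqrt{\ln m}$, there is an oriented tree with $m=n-1$ edges, and there are $k$-wise independent arrival times, for which the expected number of walk updates is
\[\Omega\pn{Rn\,m^{\beta/k}}.\]
\end{thm}
In this range $m^{\beta/k}\ge e^{\sqrt{\ln m}}$, so the number of updates is not $O(Rn\polylog(m))$.

The idea is to make many copies of Lofgren's tree and to schedule only one of them badly. Early on, when few edges are present, the walks have only one route to follow, and we choose the copy at the end of that route. Any $k$ edges reveal very little about where the route ends, so the resulting times are nearly $k$-wise independent.

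The first lemma makes them exactly so. It is a version for blocks of bits of a theorem of O'Donnell and Zhao \cite[Theorem 1.1]{oz}, and it follows their argument by duality and hypercontractivity. Consider $m$ blocks of $\lambda$ bits in $\{\pm1\}$, with expectations, norms and densities taken with respect to the uniform distribution. A \emph{local character} is the product of a nonempty set of bits that meets at most $k$ blocks.

\begin{lem}\label{lem:mend}
Let $q=2^\lambda$, and let $\varphi$ be a probability density with
\[\sum_{\chi\text{ local}}\E[\varphi\chi]^2\le q^{-3k}.\]
Then there is a probability density $\nu\ge\varphi/2$ under which any $k$ blocks are independent and uniform.
\end{lem}
\begin{proof}
Let $V$ be the span of the local characters and the constant 1. A polynomial $p$ of degree at most $r$ in uniform bits satisfies $\|p\|_2\le e^r\|p\|_1$ \cite[Theorem 9.22]{odonnell}. Hence each $p\in V$ has $\|p\|_2\le e^{k\lambda}\|p\|_1\le q^{3k/2}\|p\|_1$. Since characters are orthonormal, Cauchy--Schwarz gives
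\[|\E[(\varphi-1)p]|\le q^{-3k/2}\|p\|_2\le\|p\|_1\qquad(p\in V).\]
By the Hahn--Banach theorem there is a function $\theta$ with $|\theta|\le1$ and $\E[\theta p]=\E[(\varphi-1)p]$ for all $p\in V$. Put $\nu=(\varphi+1-\theta)/2$. Then $\nu\ge\varphi/2$ and $\E[\nu p]=\E[p]$ for all $p\in V$. This suffices, because $V$ contains every function of at most $k$ blocks.
\end{proof}

Next we describe the construction. Let $g\ge2$ be an integer, let $L=5(g+1)k$, and let $D\ge L$ be a power of two. Let $\Gamma$ be a rooted directed graph with at most $D^g$ edges and a prescribed edge order. The \emph{router} is a complete $D$-ary tree of depth $L$, directed away from its root. Each leaf $z$ of the router is the root of a copy $\Gamma_z$ of $\Gamma$, and the copies share no edges. The router and the copies form the \emph{core}, which has at most $2D^L+D^{L+g}\le D^{2L}$ edges. Call a leaf $z$ of the router \emph{active} if
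\begin{enumerate}
\item[(a)] the $L$ edges on the path to $z$ arrive by time $1/D$, and the other $L(D-1)$ router edges leaving nodes of this path arrive after time $2/D$; and
\item[(b)] the edges of $\Gamma_z$ arrive during $(1/D,2/D]$, in the prescribed order.
\end{enumerate}

\begin{lem}\label{lem:hide}
Every graph containing the core has $k$-wise independent arrival times with the following property. If an event $\mathcal E$ depends only on the times of edges outside the core, and has probability at least $1/2$ under fully independent times, then
\[\Pr[\mathcal E\text{ holds and some leaf is active}]\ge\tfrac14\,16^{-L}.\]
\end{lem}
\begin{proof}
Divide $(0,1]$ into $q=D^{g+1}$ equal slots, and encode the slot of each edge as a block of $\lg q$ bits. We will choose the slots $k$-wise independently, and then place each edge uniformly and independently within its slot. There are $D^g$ slots in $(1/D,2/D]$, so we can assign distinct ones to the edges of $\Gamma$ in the prescribed order.

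Start with fully independent slots. Let $A_z$ be the event (a), and let $B_z$ be the event that every edge of $\Gamma_z$ lies in its assigned slot. The events $A_z$ are disjoint, and
\[\Pr[A_z]\le D^{-L},\qquad \sum_z\Pr[A_z]=(1-2/D)^{(D-1)L}\ge16^{-L},\]
since $1-x\ge4^{-x}$ for $0\le x\le1/2$. If some $A_z$ occurs, move the edges of $\Gamma_z$ to their assigned slots. The resulting distribution has density
\[\varphi=1+\sum_z 1_{A_z}\pn{\frac{1_{B_z}}{\Pr[B_z]}-1}.\]
Under $\varphi$, some leaf is active with probability at least $16^{-L}$. The edges outside the core remain uniform and independent of one another and of the core.

The term indexed by $z$ depends on at most $LD+D^g\le q$ edges. It is orthogonal to every character that involves any other edge. Its second factor has mean zero, so it is also orthogonal to every character that involves no edge of $\Gamma_z$. Thus each character correlates with at most one term. Each term correlates with at most $q^{2k}$ local characters, because such a character is a product of $k$ factors, each specified by one of at most $q$ edges and one of $q$ subsets of its bits.

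Write a character that correlates with term $z$ as $\chi=\chi_1\chi_2$, with $\chi_1$ on the router and $\chi_2\ne1$ on $\Gamma_z$. Then
\[|\E[\varphi\chi]|=|\E[1_{A_z}\chi_1]|\cdot|\E[\chi_2\mid B_z]|\le D^{-L}.\]
As $D^L=q^{5k}$, we get $\sum_{\chi\text{ local}}\E[\varphi\chi]^2\le D^Lq^{2k}D^{-2L}=q^{-3k}$. The density $\nu\ge\varphi/2$ from Lemma~\ref{lem:mend} gives the required slots.
\end{proof}

Both lower bounds use the same parameters. Fix integers $d$ and $g$, depending only on $\epsilon$, with $cH_d\ge4$, $c^2d\ge4$ and $2^g\ge2d$, where $H_d$ is the $d$th harmonic number. Set
\[L=5(g+1)k,\qquad h=\left\lfloor\frac{\lg m}{8L}\right\rfloor,\qquad D=2^h.\]
Then $D^L\le m^{1/8}$, so the core has at most $m^{1/4}$ edges. For $k\le\beta\sqrt{\ln m}$, the height $h$ tends to infinity with $m$, uniformly in $k$. For large $m$ we therefore have $h\ge(\lg m)/(16L)$ and $h/L\ge1/(400(g+1)^2\beta^2)$. Choosing $\beta$ small enough in terms of $\epsilon$ ensures that
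\begin{equation}\label{eq:params}
D\ge L,\qquad (c/16)^L\ge D^{-1/2},\qquad D^{1/4}\ge m^{\beta/k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma$ be Lofgren's tree: the complete $d$-ary tree of depth $h$, with its edges in depth-first order. It has at most $2d^h\le D^g$ edges. Add a top row of $N$ nodes, each with one edge to the root of the router, where $N\ge m/2$ is chosen to bring the number of edges to $m$. The result is an oriented tree. Let $\mathcal E$ be the event that at least $N/(2D)$ top edges arrive by time $1/D$. Since $N/D\to\infty$, Chebyshev's inequality shows that Lemma~\ref{lem:hide} applies to $\mathcal E$.

Suppose that $\mathcal E$ holds and $z$ is active, and let $s$ be a top node whose edge arrives by time $1/D$. Throughout $(1/D,2/D]$, every sufficiently long walk from $s$ is at $z$ after $L+1$ steps. When the edge into the leaf of $\Gamma_z$ with address $(j_1,\dots,j_h)$ arrives, the ancestors of that leaf in $\Gamma_z$ have outdegrees $j_1,\dots,j_h$. As in \cite{lofgren}, the sum \eqref{eq:cost} is then at least
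\[c^{L+1+h}\sum_{j_1,\dots,j_h=1}^d\frac1{j_1\cdots j_h}=c^{L+1}(cH_d)^h\ge c^{L+1}D^2.\]
By \eqref{eq:params}, the expected number of updates is at least
\[\tfrac14\,16^{-L}\cdot\frac{RN}{2D}\cdot c^{L+1}D^2=\Omega\pn{RnD^{1/2}}=\Omega\pn{Rn\,m^{\beta/k}}.\qedhere\]
\end{proof}

Theorem~\ref{thm:lower} leaves open whether a method that stores no walks could manage with less independence. To rule this out for explicitly stored estimates, we hide the tree of Jayaram et al.\ \cite[Section 3]{jlmos} in place of Lofgren's. For $C\ge1$, define the \emph{$C$-recourse} of an edge order as the least total number of entry changes in a sequence of vectors $\tilde\pi$ that satisfy $\pi(v)/C\le\tilde\pi(v)\le C\pi(v)$ for all $v$ after every arrival.

\begin{thm}\label{thm:explicit}
Fix $\epsilon\in(0,1)$ and $C\ge1$, and let $\beta$ be as above. For all large $m$ and all $2\le k\le\beta\sqrt{\ln m}$, there is a simple acyclic directed graph with $m$ edges and $n=\Theta(m)$ nodes, and there are $k$-wise independent arrival times, for which the expected $C$-recourse is
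\[\Omega\pn{n\,m^{\beta/k}}.\]
\end{thm}
This bounds from below the expected work of any algorithm that stores $\tilde\pi$ explicitly and, on every order, stays correct throughout with probability at least $1/2$. The algorithm may even know the order in advance.

\begin{proof}
Take the complete $d$-ary tree of depth $h$, and replace the edge from each node to its $j$th child by a bundle of $h^{2j}$ internally disjoint paths of length two. Number the leaves $y_1,\dots,y_{d^h}$ from left to right, and give $y_i$ an edge to a \emph{hub} $x_{i\bmod2}$. This is $\Gamma$, and all its copies share the two hubs. In the prescribed order the hub edges come first, followed by the bundles in depth-first order. For large $h$ there are at most $5d^hh^{2d}\le D^g$ edges.

Let $\rho=c^{L+2h+3}$ and $S=\lceil\rho m/h\rceil$. Give each hub $S$ edges to $S$ new \emph{sinks} of its own. Add a top row of $N\ge m/2$ nodes as before, so that there are $m$ edges in all. By \eqref{eq:params} and the choice of $d$ we have $\rho\ge c^3D^{-g-1}$, and so
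\[S/D\ge c^3mD^{-g-3}\ge c^3m^{7/8}.\]
In particular, for large $m$ the core has at most $S/D$ nodes. Let $\mathcal E$ be the event that, in the top row and in each of the two stars, at least a $1/(2D)$ fraction of the edges arrive by time $1/D$, and at most a $3/D$ fraction arrive by time $2/D$. By Chebyshev's inequality, Lemma~\ref{lem:hide} applies to $\mathcal E$.

Let $\kappa(v)$ be the sum, over starting nodes, of the probability that a walk visits $v$ before its first restart. Restarts cut a walk into excursions, whose expected number lies between 1 and $1/\epsilon$. An excursion visits $v$ at most once because the graph is acyclic, and each visit ends the walk with probability $\epsilon$. Since the length is memoryless,
\[\epsilon\kappa(v)\le n\pi(v)\le\kappa(v).\]

Suppose that $\mathcal E$ holds and $z$ is active. Call a sink \emph{early} if its edge arrives by time $1/D$; there are at least $S/D$ early sinks. Let checkpoint $i$ be the moment at which the bundle into $y_i$ in $\Gamma_z$ is completed. At that moment each of the $h$ tree ancestors of $y_i$ directs at least a $1-h^{-2}$ fraction of its edges toward $y_i$. So a sufficiently long walk from $z$ reaches $y_i$ in $2h$ steps with probability at least $1-1/h$. An early sink $v$ of the hub $x_{i\bmod2}$ therefore has
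\[\kappa(v)\ge\frac N{2D}\cdot\rho\pn{1-\frac1h}\cdot\frac D{3S}=\Omega(h).\]
For an early sink $v$ of the other hub, we add up the contributions of $v$ itself, the top row and the core, and get
\[\kappa(v)\le1+\pn{\frac{3N}D\cdot\frac\rho h+\frac SD}\frac{2D}S\le9.\]
For large $m$, the PageRank of every early sink thus changes by a factor greater than $C^2$ between consecutive checkpoints, and its estimate must change too. Using $(c^2d)^h\ge D^2$ and \eqref{eq:params}, the expected recourse is at least
\[\tfrac14\,16^{-L}(d^h-1)\frac SD=\Omega\pn{\frac{mD^{1/2}}h}=\Omega\pn{n\,m^{\beta/k}}.\qedhere\]
\end{proof}

These constructions gain a factor $m^{\Theta(1/k)}$ in the hidden tree and lose a factor $e^{\Theta(k)}$ in the router. The last theorem shows that no graph and no distribution can beat this trade-off, apart from the constants in the exponents and a logarithmic factor.

\begin{thm}\label{thm:upper}
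Fix $\epsilon\in(0,1)$, and let $A=816/\epsilon$ and $a=\epsilon/700$. For every $k\ge2$, every directed graph with $n$ nodes and $m\ge2$ edges, and all $k$-wise independent arrival times, the expected number of walk updates is
\[O\pn{Rn\ln(m)\pn{1+m^{A/k}e^{-ak}}}.\]
\end{thm}
For $k\ge\sqrt{(A/a)\ln m}$ this is $O(Rn\ln m)$, and in the range of Theorem~\ref{thm:lower} it is $Rn\,m^{O(1/k)}$. Since $\pi(v)\ge\epsilon/n$, a Chernoff bound shows that the endpoint frequencies of $R=O(\ln n)$ walks per node stay within a factor 2 of $\pi$ with high probability. An update changes at most two of these frequencies. So $\Theta(\sqrt{\ln m})$ is also the independence needed to guarantee an explicit factor-2 approximation with $n\polylog(n)$ expected changes.

We need one estimate. Its proof combines inclusion--exclusion with a moment bound, a method due to Indyk \cite{indyk} in the analysis of min-wise hashing; see \cite{wang} for recent estimates of this kind for bottom sets.

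\begin{lem}\label{lem:sum}
Let $K\ge100$ be even and let $0<t\le1$. Let $\psi_t(Q)$ be the largest possible probability that $Q$ bits are all 0, if they are $K$-wise independent and each equals 1 with probability $t$. Then for every integer $1\le r\le K/50$,
\[\sum_{Q\ge0}\binom{Q+r-1}{r-1}t^r\,\psi_t(Q)\le2.\]
\end{lem}
\begin{proof}
Truncating inclusion--exclusion at order $K$ gives an upper bound on $\psi_t(Q)$. Truncating the same series at order $K-1$ gives a lower bound on $(1-t)^Q$. Hence $\psi_t(Q)\le(1-t)^Q+(eQt/K)^K$, and the last term is at most $e^{-K/5}$ when $Q\le Q_0=\lfloor K/(5t)\rfloor$. For $Q>Q_0$ we have $\psi_t(Q)\le\psi_t(Q_0)\le(e+1)e^{-K/5}$. So for all $Q$,
\begin{equation}\label{eq:small}
\psi_t(Q)\le(1-t)^Q+4e^{-K/5}.
\end{equation}
Bellare and Rompel \cite[Lemma 2.3]{br} show that, for even $K\ge4$, a sum $Y$ of $K$-wise independent variables in $[0,1]$ with $\E Y=\mu$ satisfies $\Pr[|Y-\mu|\ge x]\le8((K\mu+K^2)/x^2)^{K/2}$. Taking $x=\mu=Qt$ gives
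\begin{equation}\label{eq:large}
\psi_t(Q)\le8\pn{\frac{2K}{Qt}}^{K/2}\qquad\text{when }Qt\ge K.
\end{equation}
For each $i\ge0$, the weights $\binom{Q+r-1}{r-1}t^r$ with $Qt\le2^{i+2}K$ add up to
\[\binom{\lfloor2^{i+2}K/t\rfloor+r}{r}t^r\le2^{ir}\pn{\frac{5eK}r}^r\le2^{iK/50}(250e)^{K/50}\le2^{iK/50}e^{0.14K}.\]
Apply \eqref{eq:small} when $Qt\le4K$, and apply \eqref{eq:large} when $2^{i+1}K<Qt\le2^{i+2}K$ with $i\ge1$. Since $\sum_Q\binom{Q+r-1}{r-1}t^r(1-t)^Q=1$, the sum in the lemma is at most
\[1+4e^{-0.06K}+8e^{0.14K}\sum_{i\ge1}2^{-0.48iK}\le2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A walk is updated at most $m$ times, which settles the case $k<102$. Otherwise let $b=\lfloor k/102\rfloor\ge k/204$ and $K=100b$. If we condition on the times of at most $2b$ edges, the other times remain $K$-wise independent. Lemma~\ref{lem:sum} applies for all $r\le2b$.

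Fix a starting node $s$ and a length $\ell$. For each step $i\le\ell$ and each node $u$, list the edges leaving $u$ in the final graph in an independent uniformly random order. Define a walk $W_t$ from $s$ as follows. At step $i$ it scans the $i$th list of its current node and takes the first edge that is present at time $t$. If there is none, it restarts. For fixed arrival times, $W_t$ is a random walk of length $\ell$ in the graph at time $t$. Let $X_\ell$ be the number of edges $f$ such that $W_{\tau_f}$ uses $f$. By \eqref{eq:cost}, the expected number of updates to a walk from $s$ is $\sum_\ell\epsilon c^\ell\,\E X_\ell$.

We bound $\E X_\ell$ for every fixed choice of the lists. The walk is then computed by a deterministic procedure, the same for all $t$, that \emph{inspects} edges to learn whether they are present. It remembers the answers, so it inspects no edge twice. The answers so far determine the next edge to be inspected, and each step produces at most one answer ``present.''

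\medskip\noindent\emph{Short walks, $\ell\le b$.}
Suppose that $W_{\tau_f}$ uses $f$. The answers up to and including the inspection of $f$ form a string with some number $r\le\ell$ of answers ``present'' and some number $Q$ of answers ``absent,'' and the last answer is ``present.'' There are at most $\binom{Q+r-1}{r-1}$ such strings, and each determines its $Q+r$ distinct edges, including $f$. Given $\tau_f=t$, the other edges give the required answers with probability at most $t^{r-1}\psi_t(Q)$. By Lemma~\ref{lem:sum}, these probabilities sum to at most $2/t$ for each $r$. In expectation one edge arrives before time $1/m$, so
\begin{equation}\label{eq:short}
\E X_\ell\le1+\int_{1/m}^1\frac{2\ell}t\,dt=1+2\ell\ln m.
\end{equation}

\medskip\noindent\emph{Long walks, $\ell>b$.}
Set
\[j=\lceil\epsilon b/2\rceil\le b,\qquad\delta=\frac\epsilon{6e}\,m^{-2/j}.\]
Partition $(1/m,1]$ into $O(\delta^{-1}\ln m)$ windows $(t_0,t_1]$ with $t_1\le(1+\delta)t_0$, and fix one window. Call an edge \emph{old}, \emph{new} or \emph{future} according to whether it arrives before, during or after the window. Divide the $\ell$ steps into $\lceil\ell/b\rceil$ segments of at most $b$ consecutive steps. Each segment can be run on its own, with empty memory, from any node $v$; restarts still lead to $s$. Only $s$ and the heads of edges can occur as $v$, so there are at most $\ell(m+1)$ pairs of a segment and a node to consider. Say that a pair \emph{fails} if, for some $t$ in the window, its run inspects at least $j$ new edges.

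For a failing run, record the inspections up to the $j$th new edge using four symbols: old, future, new and present, new and absent. This string determines all the answers, and hence the inspected edges. Suppose it has $i\le b$ old symbols and $Q$ future symbols, and put $r=i+j\le2b$. Its last symbol is new, so the number of such strings is at most
\[2^j\binom{i+j-1}{j-1}\binom{Q+r-1}{r-1}.\]
The edges determined by one string are old, new and future as required with probability at most $t_0^i(\delta t_0)^j\psi_{t_0}(Q)$. Summing over $Q$ by Lemma~\ref{lem:sum}, and then over $i$, shows that a pair fails with probability at most
\[2(2\delta)^j\sum_{i=0}^b\binom{i+j-1}{j-1}=2(2\delta)^j\binom{b+j}j\le2\pn{\frac{6e\delta}\epsilon}^j=\frac2{m^2}.\]

Now fix arrival times for which no pair fails. As $t$ ranges over the window, only the answers for new edges vary. The runs of any one pair therefore form a binary decision tree of depth at most $j-1$, and have at most $2^{j-1}$ outcomes. Concatenating the segments, we see that $W_t$ takes at most
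\[2^{(j-1)\lceil\ell/b\rceil}\le2^{\epsilon\ell}\]
values in the window. Distinct edges $f$ counted by $X_\ell$ give distinct walks $W_{\tau_f}$, because $f$ is the last edge of that walk to have arrived. So the window contributes at most $2^{\epsilon\ell}$ to $X_\ell$ when no pair fails, and at most $m$ in any case. Its expected contribution is at most
\[2^{\epsilon\ell}+m\cdot\ell(m+1)\cdot\frac2{m^2}\le2^{\epsilon\ell}+3\ell=O(2^{\epsilon\ell}).\]
Adding up the windows and the edges that arrive before time $1/m$ gives
\begin{equation}\label{eq:long}
\E X_\ell=O\pn{2^{\epsilon\ell}m^{4/(\epsilon b)}\ln m}.
\end{equation}

Finally, $c^\ell\le e^{-\epsilon\ell}$, so \eqref{eq:short} and \eqref{eq:long} yield
\[\sum_\ell\epsilon c^\ell\,\E X_\ell\le1+\frac{2\ln m}\epsilon+O\pn{m^{4/(\epsilon b)}(2/e)^{\epsilon b}\ln m}.\]
From $b\ge k/204$ we get $4/(\epsilon b)\le A/k$ and $(2/e)^{\epsilon b}\le e^{-ak}$. Summing over the $Rn$ stored walks completes the proof.
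\end{proof}

\end{document}
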